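\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\bbR}{\mathbb{R}}

\newtheorem{Thm}{Theorem}[section]

\begin{document}
\begin{abstract}
We give a short covariant proof of the necessary conditions of Henriques and Nat\'ario for optimal rocket trajectories in general relativity, with piecewise smooth controls and bounded proper acceleration. No theorem from control theory is assumed. The multiplier of the objective is allowed to vanish, and an example shows that this cannot be avoided. When the bound is removed, the same argument yields the junction conditions at an instantaneous acceleration between two ordinary arcs, provided that the momentum conjugate to the fuel cost is nonzero.
\end{abstract}
%
%
\title{A short proof of the optimality conditions for relativistic rockets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
%
%
%
\section{Introduction}
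In Lawden's theory of Newtonian space flight \cite{Lawden63}, a single auxiliary vector, the primer, tells an optimal rocket when to fire and in which direction. Henriques and Nat\'ario \cite{HN12} extended this theory to an arbitrary spacetime. Their main result \cite[Theorem~4.1]{HN12} is a covariant system of equations for the primer, which they applied to cosmological and orbital transfers (see also \cite{Natario12}). In this paper, we prove that result by a shorter and more elementary route.

The original proof, which is the only one we know, applies the Pontryagin Maximum Principle in local coordinates. It requires a slack variable, three constraints with their multipliers, a change of momentum variables, and a long calculation in which the Christoffel symbols either cancel or combine into the curvature tensor. We need none of these. Our multiplier comes from the implicit function theorem and a supporting hyperplane, and the primer equations come from differentiating one conserved quantity. The curvature appears when two covariant derivatives are commuted. The only other term that could appear vanishes, because the primer is parallel to the thrust direction and the variation of a unit vector is orthogonal to that vector.

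The ingredients have precedents. Separating a cone of variations goes back to \cite{PBGM62}, and transporting the multiplier by the flow is standard in geometric control \cite{AS04}. Inserting short arcs into a trajectory is a form of the change of time of Dubovitskii and Milyutin \cite{DM65}; see \cite{DO14, Korytowski14} for related finite-dimensional proofs of the maximum principle. The adjoint of a system defined by an affine connection is known to obey an equation of Jacobi type \cite{BL05}, and the cancellation just described occurs, in coordinates, in Noakes's study of Riemannian curves with least maximal acceleration \cite{Noakes11}. Our contribution is to arrange these ideas so that the calculation reduces to a few lines.

One point in the statement must be corrected. The version of the maximum principle used in \cite{HN12} sets the multiplier $\ell$ of the objective equal to $1$, and there are optimal trajectories for which this is impossible. We prove the conditions for every optimal trajectory with $\ell\in\{0,1\}$; for $\ell=1$ they are exactly those of \cite{HN12}.

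Section~\ref{problem} states the problem, for piecewise smooth controls and bounded proper acceleration. The whole proof is in Section~\ref{maximum}, which constructs the multiplier, and Section~\ref{optimality}, which extracts the optimality conditions from it (Theorem~\ref{conditions}). Two complements follow. In Section~\ref{abnormal}, we exhibit a trajectory with $\ell=0$ and give criteria for $\ell=1$ in the minimum fuel problem. In Section~\ref{impulses}, we remove the bound and obtain the junction conditions at instantaneous accelerations, when the momentum conjugate to the fuel cost is nonzero.

Signs and units are those of \cite{MTW73}, so that $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. We write $\langle\cdot,\cdot\rangle$ for the metric and sum over repeated indices. Theorems of \cite{HN12} are numbered as in the arXiv version.
%
%
\section{Rocket Problem}\label{problem}
Let $M$ be a smooth time-oriented spacetime of dimension $d+1\geq 2$. A {\bf state} of the rocket is a quadruple $z=(x,U,I,\tau)$, where $x\in M$ is an event, $U\in T_xM$ is a future-directed unit timelike vector, $I\in\bbR$ is the {\bf cost} and $\tau\in\bbR$ is the proper time. The states form a manifold $Z$. We record the tangent vector of a curve $s\mapsto z_s$ in $Z$ as
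\[
(X,Y,\delta I,\delta\tau):=(\partial_s x,\nabla_s U,\partial_s I,\partial_s\tau).
\]
This identifies $T_zZ$ with $T_xM\oplus U^\perp\oplus\bbR^2$, where $U^\perp$ is a Euclidean space. A rocket with covariant acceleration $B\in U^\perp$ moves in $Z$ with velocity
\[
f(B):=(U,B,|B|,1).
\]

Fix an initial state, with $I=0$ and $\tau=\tau_0$, and a bound $\bar a>0$. A {\bf trajectory} is a continuous curve $z:[\tau_0,\tau_1]\to Z$ that starts at this state and solves
\[
\dot z=f(aN),
\]
where the controls $a\in[0,\bar a]$ and $N\in U^\perp$, with $|N|=1$, are piecewise smooth.\footnote{As in \cite{HN12}, each piece is smooth up to its endpoints, and the controls may jump between pieces.} Thus $\nabla_UU=aN$ and $\dot I=a$. Arcs with $a=0$, $0<a<\bar a$ and $a=\bar a$ are said to have zero, intermediate and maximal acceleration (ZA, IA and MA).

Given smooth functions $J:Z\to\bbR$ and $\phi=(\phi^1,\ldots,\phi^m):Z\to\bbR^m$, we call a trajectory {\bf optimal} if it minimizes $J(z(\tau_1))$ subject to $\phi(z(\tau_1))=0$. This includes the Mayer problems of \cite{HN12}, in which some of the final values are prescribed and $J$ depends on the others. We say that $\tau_1$ is {\bf free} if $\phi$ does not depend on $\tau$. The {\bf minimum fuel problem} is the case where $J=I$ and $\phi$ does not depend on $I$; the name comes from the rocket equation, by which an engine with exhaust speed $v$ reduces the rest mass by the factor $e^{-I/v}$.

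From now on, $z$ is an optimal trajectory with $\tau_1>\tau_0$. We denote its parameter by $t$, to distinguish it from the coordinate $\tau$ on $Z$.
%
%
\section{Maximum Principle}\label{maximum}
Divide $[\tau_0,\tau_1]$ into finitely many intervals, on each of which the controls are smooth and $x$ stays in one chart. The interior points of these intervals will be called {\bf regular times}. Extend $N(t)$ to the states near $z(t)$ by keeping its components in the chart, projecting onto $U^\perp$ and normalizing. Then $f(a(t)N)$ becomes a time-dependent vector field near the trajectory, which we call the {\bf flight plan}. Let $\Phi_t$ be the map that sends a state near $z(t)$ to the state reached by following the flight plan from $t$ to $\tau_1$. It is a local diffeomorphism, continuous and piecewise smooth in $t$.

At a regular time $t$, we can modify the flight plan in two ways.
\begin{enumerate}[(i)]
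\item
Given $B\in U^\perp$ with $|B|\leq\bar a$, write $B=bN'$ with $b=|B|$ and $|N'|=1$, and extend $N'$ as above. {\bf Insert} an integral curve of $f(bN')$ of duration $\varepsilon$, and then resume the plan where it was interrupted.
\item
{\bf Delete} the portion $[t-\varepsilon,t]$ of the plan. This amounts to applying the flow of the plan from $t$ back to $t-\varepsilon$ before resuming at $t$.
\end{enumerate}
Any $n$ distinct modifications can be made together, with sizes $\varepsilon_1,\ldots,\varepsilon_n$; if several occur at the same time, then the deletion goes first. The final state is given by a composition of flows, so it is a smooth function of $(\varepsilon_1,\ldots,\varepsilon_n)$ on a full neighborhood of the origin. When the $\varepsilon_j$ are small and nonnegative, it is the endpoint of a trajectory. Its partial derivative at the origin is $d\Phi_t(f(B))$ for an insertion and $-d\Phi_t(\dot z)$ for a deletion.

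Let $G\subset\bbR^{1+m}$ consist of the images of all these vectors under $(dJ,d\phi)$, and let $e:=(1,0,\ldots,0)$. We claim that the convex cone generated by $e$ and $G$ is not all of $\bbR^{1+m}$. Otherwise, $e$ and finitely many distinct $w_1,\ldots,w_n\in G$ would already generate $\bbR^{1+m}$ as a convex cone. Make the corresponding $n$ modifications, and set
\[
F(\varepsilon_0,\varepsilon_1,\ldots,\varepsilon_n):=(J+\varepsilon_0,\phi),
\]
with $J$ and $\phi$ evaluated at the final state. The matrix $dF(0)$ has columns $e,w_1,\ldots,w_n$, so it is surjective. Its kernel contains a vector with positive entries, because $-(e+w_1+\cdots+w_n)$ is a nonnegative combination of the columns. By the implicit function theorem, the level set of $F$ through the origin contains a curve tangent to this vector, and hence points arbitrarily near the origin with all $\varepsilon_j>0$. Such a point gives a trajectory with $\phi=0$ on which $J$ is smaller by $\varepsilon_0$, contradicting optimality.

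The cone therefore lies in a half-space: some nonzero covector $(-\ell,\nu_1,\ldots,\nu_m)$ is nonpositive on $e$ and on $G$. In particular $\ell\geq0$, and after rescaling we have $\ell\in\{0,1\}$. Define the covectors
\begin{equation}\label{lambda}
\lambda_t:=(-\ell\,dJ+\nu_i\,d\phi^i)\circ d\Phi_t\in T^*_{z(t)}Z.
\end{equation}
The insertions and deletions give
\begin{equation}\label{inequalities}
\lambda_t(f(B))\leq0\leq\lambda_t(\dot z),
\end{equation}
and the choice $B=aN$ shows that $\lambda_t(\dot z)=0$. Finally, if $z_s(t)$ is a smooth family of integral curves of the flight plan, equal to $z(t)$ for $s=0$, then $\Phi_t(z_s(t))$ does not depend on $t$. Differentiating at $s=0$, we see that neither does $\lambda_t(\partial_sz)$. We have obtained the maximum principle in the following form.

\begin{Thm}\label{PMP}
For every optimal trajectory, there is $(\ell,\nu)\neq0$, with $\ell\in\{0,1\}$, such that the covectors \eqref{lambda} have these properties:
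\begin{enumerate}[(a)]
\item
at regular times, $\lambda_t(f(B))\leq0$ for all $B\in U^\perp$ with $|B|\leq\bar a$, with equality for $B=aN$;
\item
$\lambda_t(\partial_sz)$ is constant for every variation of $z$ through integral curves of the flight plan.
\end{enumerate}
\end{Thm}
%
%
\section{Optimality Conditions}\label{optimality}
Write $\lambda_t$ in components as
\begin{equation}\label{components}
\lambda_t(X,Y,\delta I,\delta\tau)=\langle q,X\rangle+\langle P,Y\rangle+p\,\delta I-H\,\delta\tau,\qquad P\in U^\perp.
\end{equation}
The coefficients $q$, $P$, $p$ and $H$ are continuous and piecewise smooth. We call $P$ the {\bf primer}, and set $\rho:=|P|$ and $k:=\rho+p$ (the {\bf switching function}).

Property (a) of Theorem~\ref{PMP} says that
\begin{equation}\label{max}
\langle q,U\rangle+\langle P,B\rangle+p|B|\leq H,
\end{equation}
with equality for $B=aN$. By the Cauchy--Schwarz inequality in $U^\perp$, the maximum of the left-hand side over $|B|=b$ is $\langle q,U\rangle+kb$, attained exactly when $bP=\rho B$. Hence
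\begin{equation}\label{algebraic}
aP=\rho aN,\qquad H=\langle q,U\rangle+ka,\qquad ka=\max_{0\leq b\leq\bar a}kb.
\end{equation}

We now use property (b). Each curve of the variation satisfies $\partial_tx=U$, $\nabla_tU=a(t)N$, $\partial_tI=a(t)$ and $\partial_t\tau=1$. Differentiating with respect to $s$, we find that $\delta I$ and $\delta\tau$ are constant and that
\[
\nabla_UX=Y,\qquad\nabla_UY=R(U,X)U+a\nabla_sN.
\]
The last term is orthogonal to $P$, because $N$ is a unit vector for every $s$:
\begin{equation}\label{key}
\langle P,a\nabla_sN\rangle=\rho a\langle N,\nabla_sN\rangle=0.
\end{equation}
Moreover, $\langle R(U,X)U,P\rangle=-\langle R(P,U)U,X\rangle$ by the symmetries of the curvature tensor. The derivative of the constant \eqref{components} is therefore
\[
0=\langle\nabla_Uq-R(P,U)U,X\rangle+\langle\nabla_UP+q,Y\rangle+\dot p\,\delta I-\dot H\,\delta\tau.
\]
At any one regular time, the values of $X$, $Y\in U^\perp$, $\delta I$ and $\delta\tau$ can be prescribed freely. So $p$ and $H$ are constant, $\nabla_Uq=R(P,U)U$, and $\nabla_UP+q=hU$ for some function $h$. Since $\langle P,U\rangle=0$, we get from \eqref{algebraic}
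\[
h=-\langle\nabla_UP+q,U\rangle=\langle P,aN\rangle-\langle q,U\rangle=\rho a+ka-H.
\]
The final values can be read from \eqref{lambda}, as $\Phi_{\tau_1}$ is the identity. This completes the proof of the optimality conditions, which we state in index notation.

\begin{Thm}\label{conditions}
Consider an optimal trajectory for the problem of Section~\ref{problem}, with piecewise smooth controls and $0\leq a\leq\bar a$. There exist multipliers $(\ell,\nu)\neq0$ with $\ell\in\{0,1\}$, constants $p$ and $H$, and continuous, piecewise smooth vector fields $P$ and $q$ along the trajectory, with $P_\mu U^\mu=0$, such that the following hold for $\rho:=|P|$ and $k:=\rho+p$ (away from finitely many times):
\begin{enumerate}[(a)]
\item
$\nabla_UU^\mu=aN^\mu$, with $N^\mu=P^\mu/\rho$ wherever $a\rho\neq0$;
\item
the primer satisfies
\begin{equation}\label{primer}
\begin{cases}
\nabla_UP_\mu=-q_\mu+(\rho a+ka-H)U_\mu,\\
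\nabla_Uq_\mu=R_{\mu\alpha\beta\gamma}U^\alpha P^\beta U^\gamma;
\end{cases}
\end{equation}
\item
$k\geq0$ on MA arcs, $k=0$ on IA arcs and $k\leq0$ on ZA arcs;
\item
$H=q_\mu U^\mu+ka$.
\end{enumerate}
At the final state, $(q,P,p,-H)$ are the components of $-\ell\,dJ+\nu_i\,d\phi^i$. In particular, $H=\ell\,\partial J/\partial\tau$ if $\tau_1$ is free, and $p=-\ell$ in the minimum fuel problem.
\end{Thm}

On ZA arcs the direction $N$ has no effect, so it can be taken to be $P/\rho$ there too, as long as $\rho\neq0$. With $\ell=1$, and with $p$ renamed $p_{2d+2}$, we thus recover \cite[Theorem~4.1]{HN12}. Note that $\ell$ enters only through the final values.
%
%
\section{Abnormal Trajectories}\label{abnormal}
An optimal trajectory that requires $\ell=0$ is called (strictly) {\bf abnormal}. For an example, take the $2$-dimensional Minkowski spacetime with inertial coordinates $(x^0,x^1)$, and let $\bar a=1$. We ask for the minimum fuel transfer from rest at the origin to rest at the event $(2,2\sqrt2-2)$, with $\tau_1$ free. Any trajectory has $|dU^1/dx^0|=a\leq1$, so the rest conditions force $U^1\leq\min\{x^0,2-x^0\}$. The displacement is then
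\[
\int_0^2\frac{U^1\,dx^0}{\sqrt{1+(U^1)^2}}\leq2\int_0^1\frac{s\,ds}{\sqrt{1+s^2}}=2\sqrt2-2,
\]
with equality exactly when $U^1=\min\{x^0,2-x^0\}$. Only one trajectory meets the endpoint conditions, so it is optimal. It has $a=1$ throughout, and $N$ reverses at $x^0=1$. If $\ell$ were $1$, then $k\geq0$ would give $\rho\geq1$, and $P=\rho N$ would be discontinuous. Hence $\ell=0$.

In the minimum fuel problem, this behavior is easily excluded. Assume that the $d\phi^i$ are linearly independent at the final state, as we can arrange when the final event and velocity are prescribed. Suppose that $\ell=0$, so that $p=0$ and $k=\rho$. On an arc with $a<\bar a$, we have $k\leq0$, whence $P=0$. Equations \eqref{primer} then give $q=-HU$ and $Ha=0$. If the arc is IA, or if $\tau_1$ is free, then $H=0$, and so $\lambda_t=0$ on the arc. Since $d\Phi_t$ is invertible, \eqref{lambda} yields $\nu=0$, contradicting $(\ell,\nu)\neq0$. This gives the following criteria.

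\begin{Thm}\label{normal}
Consider an optimal trajectory for the minimum fuel problem, with the $d\phi^i$ linearly independent at the final state. Then $\ell=1$ and $p=-1$ in each of these cases:
\begin{enumerate}[(a)]
\item
the trajectory contains an IA arc;
\item
$\tau_1$ is free and the trajectory contains a ZA arc.
\end{enumerate}
\end{Thm}
%
%
\section{Instantaneous Accelerations}\label{impulses}
The junction conditions of \cite[Theorem~5.1]{HN12} were derived by assuming that the optimal trajectories converge as $\bar a\to+\infty$. We make no claim about this limit, and instead pose the unbounded problem directly. We drop the bound on $a$, and allow a trajectory to contain, besides the {\bf ordinary arcs} considered so far, finitely many arcs on which
\[
\dot z=(0,N,1,0),\qquad N\in U^\perp,\quad|N|=1,
\]
with $N$ piecewise smooth. On such an {\bf instantaneous acceleration}, the event and the proper time are frozen, while $U$ moves along the unit hyperboloid at a cost equal to the length of its path. The parameter $t$ now measures proper time on ordinary arcs and this length on the others.

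Let $z$ be optimal in this larger class. We take the flight plan on an instantaneous acceleration to be $(0,N,1,0)$, with $N$ extended as before. Insertions and deletions still produce trajectories, so the argument of Section~\ref{maximum} gives \eqref{inequalities}, now for all $B\in U^\perp$, together with the constancy of $\lambda_t(\partial_sz)$. Since $|B|$ in \eqref{max} can be arbitrarily large, we have $k\leq0$ everywhere. On ordinary arcs, Section~\ref{optimality} applies unchanged, and \eqref{algebraic} gives $ka=0$ and $\langle q,U\rangle=H$.

On an instantaneous acceleration, we have
\[
0\leq\lambda_t(\dot z)=\langle P,N\rangle+p\leq k\leq0,
\]
so $k=0$ and $P=\rho N$. The variations satisfy $\nabla_tX=0$ and $\nabla_tY=\nabla_sN$, with $\delta I$ and $\delta\tau$ constant, and $\langle P,\nabla_sN\rangle=0$ as in \eqref{key}. Differentiating \eqref{components}, we find that $q$, $p$ and $H$ are constant and that $\nabla_tP$ is a multiple of $U$. The condition $\langle P,U\rangle=0$ then gives $\nabla_tP=\rho U$.

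Assume now that $p\neq0$.\footnote{This is automatic in the minimum fuel problem with $\tau_1$ free and independent $d\phi^i$: the argument of Section~\ref{abnormal} applies to any ordinary arc.} Then $\rho=-p$ is a positive constant on the instantaneous acceleration, and
\[
\nabla_tU=N,\qquad\nabla_tN=U.
\]
These equations describe a boost in the plane of $U$ and $P$. Let it run over $0\leq t\leq u$, between two ordinary arcs. The function $\psi:=\langle q,U\rangle$ satisfies $\psi'=\langle q,N\rangle$ and $\psi''=\psi$, and equals $H$ at both ends, so that
\[
\psi'(u)=-\psi'(0)=H\tanh\frac u2.
\]
On the adjacent ordinary arcs, \eqref{primer} gives $\rho\dot\rho=-\langle q,P\rangle$. The values of $\dot\rho$ just before and just after the boost are therefore $-\psi'(0)$ and $-\psi'(u)$. If $H=0$, then both vanish, and one more differentiation gives
\[
\dot\rho^2+\rho\ddot\rho=\langle q,q\rangle-\langle R(P,U)U,P\rangle.
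\]
The right-hand side depends only on $q$ and $P\wedge U$, which the boost preserves, so $\ddot\rho$ does not jump. The junction conditions follow.

\begin{Thm}\label{junction}
Let a trajectory be optimal among those with unbounded acceleration and finitely many instantaneous accelerations, and suppose that $p\neq0$. At an instantaneous acceleration between two ordinary arcs:
\begin{enumerate}[(a)]
\item
$U$ and $P$ undergo a boost of rapidity $u>0$ in their common plane, and $q$ is unchanged;
\item
$\rho$ is continuous and takes its maximum value $-p$;
\item
the one-sided derivatives of $\rho$ are $\dot\rho_-=-\dot\rho_+=H\tanh(u/2)$;
\item
if $H=0$, then $\rho$ is a $C^2$ function of the proper time near the junction.
\end{enumerate}
\end{Thm}
%
%
\section{Conclusions}
For piecewise smooth controls and bounded acceleration, the optimality conditions of Henriques and Nat\'ario (Theorem~\ref{conditions}) follow from two properties of one covector along the trajectory (Theorem~\ref{PMP}). An inequality fixes the direction and magnitude of the thrust, and a conservation law gives the primer equations. The multiplier of the objective can vanish, but in the minimum fuel problem with free final proper time and independent endpoint constraints this requires maximal acceleration throughout (Theorem~\ref{normal}). Without the bound, the same two properties yield the junction conditions at interior instantaneous accelerations whenever $p\neq0$ (Theorem~\ref{junction}).
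%
%
\end{document}
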